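# Convergence of iterative ridge regression in supersaturated designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares with the SCAD penalty is used to screen active effects in supersaturated designs (SSDs), and it was originally computed by iterative ridge regression. The existing convergence theory mainly concerns perturbed versions of this algorithm. We analyze the unperturbed algorithm in exact arithmetic, for a class of piecewise quadratic penalties that contains the SCAD, MCP and $L_1$ penalties. If singular ridge systems are resolved by taking the nearest solution, the iterates converge for every design, response and initial value. For almost every response, and for the usual initial values without zero components, the limit is a stationary point unless some column becomes aliased with the unpenalized columns. Under normal errors and conditions on sparse eigenvalues, effect sizes and the initial objective value, the SCAD limit is the oracle estimator with high probability. However, on an explicit two-level design with $d$ factors, the algorithm started from a ridge estimate needs $\exp(cd/\log d)$ iterations when the errors are small relative to the tuning parameter. Without errors it needs doubly exponentially many.

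*Keywords:* Iteratively reweighted least squares; LASSO; Local quadratic approximation; Oracle property; SCAD

## 1. Introduction

A supersaturated design (SSD) studies more factors than it has runs (Lin, 1993), so its analysis depends on variable selection. Li and Lin (2002) proposed least squares with the smoothly clipped absolute deviation (SCAD) penalty for this purpose. Their theorem states that some local minimizer has the oracle property, even if the design matrix is singular. Their estimate is computed by the local quadratic approximation (LQA) of Fan and Li (2001), which is a sequence of ridge regressions. The theorem does not say whether this sequence converges, or whether it leads to the good local minimizer.

There are two obstacles. First, the ridge weight of a coefficient tends to infinity as the coefficient tends to zero, and a zero coefficient stays zero. Every submodel therefore contributes fixed points, most of which are spurious. Second, the SCAD penalty is bounded, so in an SSD a decreasing objective does not even imply bounded iterates.

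Later work has mostly changed the algorithm. Hunter and Li (2005) recognized LQA as a majorization method and developed convergence theory for a perturbed objective. Zou and Li (2008) replaced it by a local linear approximation. Oracle properties of computed solutions have been proved for other algorithms (Zhang, 2010; Fan et al., 2014; Loh and Wainwright, 2017).

For the $L_1$ penalty, LQA is iteratively reweighted least squares. Rates are known when the weights are smoothed (Daubechies et al., 2010; Beck, 2015; Kümmerle et al., 2021) or the steps are damped (Straszak and Vishnoi, 2022). The last paper also shows that the plain iteration for basis pursuit can miss the optimum. The closest work on the unperturbed algorithm is that of Fuchs (2007), who studied the convex $L_1$ case, and Figueiredo et al. (2007), who argued for penalties used in image restoration that exact zeros have probability zero. Such a statement needs care, because the weights depend on the response. We shall see that it is false for SCAD in an SSD.

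We prove four results on the unperturbed algorithm in exact arithmetic.

1. For piecewise quadratic concave penalties, with a natural rule for singular ridge systems, the whole sequence of iterates converges. No condition is placed on the rank of the design or on the initial value.
2. For almost every response and the usual initial values without zeros, a spurious limit can arise only through aliasing with the unpenalized columns. This never happens for the $L_1$ penalty or for a design of full column rank.
3. Under normal errors and standard conditions on the design and the effects, the SCAD iteration converges with high probability to the oracle estimator, from any such initial value whose objective value is not too large. The preliminary model need not contain the active factors.
4. There is no polynomial bound on the number of iterations. Even for the LASSO on a two-level design, coming within a constant factor of the optimal value can take doubly exponentially many steps.

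To our knowledge, the first three results are new for SCAD, and the fourth is new for the LASSO as well.

Section 2 describes the algorithm and states the theorems. Section 3 gives examples showing the limits of the first two theorems, and constructs the slow design. Proofs are in Section 4, and Section 5 concludes.

## 2. Iterative ridge regression for screening active effects

### 2.1. Preliminary

Let $X$ be an $n\times d$ matrix with nonzero columns $x_1,\dots,x_d$, and let $y\in\mathbb R^n$. Put
$$G=X^{\mathrm T}X/n,\qquad z=X^{\mathrm T}y/n,\qquad c(\beta)=z-G\beta .$$
The penalized least squares objective is
$$Q(\beta)=L(\beta)+\sum_{j=1}^d p(|\beta_j|),\qquad L(\beta)=\frac1{2n}\|y-X\beta\|^2 .$$
Throughout, the penalty satisfies the following condition.

**(P)** $p(0)=0$ and $p'(0)=\lambda>0$. On $[0,\infty)$, the derivative $p'$ is continuous, nonnegative, nonincreasing and piecewise linear with finitely many pieces.

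Examples are the $L_1$ penalty $p'(t)=\lambda$, the minimax concave penalty (MCP) $p'(t)=(\lambda-t/a)_+$ of Zhang (2010), and SCAD,
$$p'(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad a>2 .$$
A vector $\beta$ is *stationary* if
$$c_j(\beta)=p'(|\beta_j|)\operatorname{sgn}(\beta_j)\quad\text{whenever }\beta_j\ne0, \tag{2.1}$$
$$|c_j(\beta)|\le\lambda\quad\text{whenever }\beta_j=0. \tag{2.2}$$
Every local minimizer is stationary. For the $L_1$ penalty, every stationary point is a global minimizer.

Let $w(t)=p'(|t|)/|t|$ for $t\neq0$. Given $\beta^{(k)}$, the next iterate $\beta^{(k+1)}$ minimizes
$$L(b)+\frac12\sum_{j:\,\beta_j^{(k)}\ne0}w(\beta_j^{(k)})\,b_j^2 \tag{2.3}$$
over the vectors $b$ that vanish wherever $\beta^{(k)}$ does. If the minimizer is not unique, we take the one nearest to $\beta^{(k)}$. When there are no zeros and the inverse exists, this is the ridge regression
$$\beta^{(k+1)}=\big[G+\operatorname{diag}\{w(\beta_j^{(k)})\}\big]^{-1}z .$$
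In all cases,
$$c_j(\beta^{(k+1)})=w(\beta_j^{(k)})\,\beta_j^{(k+1)}\quad\text{whenever }\beta_j^{(k)}\ne0. \tag{2.4}$$
Implementations usually delete coefficients that fall below a small threshold. We do not, and Section 2.4 shows why this matters.

### 2.2. Convergence properties

**Theorem 1.** *Under* (P), *for every $X$, $y$ and $\beta^{(0)}$ the iterates converge to a vector $\hat\beta$ that satisfies* (2.1). *Moreover,*
$$\sum_k\|\beta^{(k+1)}-\beta^{(k)}\|<\infty,\qquad Q(\beta^{(k)})-Q(\hat\beta)=O(k^{-2}),$$
*where the implied constant depends on $X$, $y$, $p$ and $\beta^{(0)}$. If no iterate has a zero component, then $\hat\beta$ is stationary.*

It remains to decide when zeros occur. Call $U\subset\{1,\dots,d\}$ *unaliased* if no column $x_j$, $1\le j\le d$, lies in the span of $\{x_i:i\in U,\ i\ne j\}$. The set of unpenalized factors at step $k$ is
$$U_k=\{j:p'(|\beta_j^{(k)}|)=0\}.$$
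The iteration is *regular* if every $U_k$ is unaliased.

An initial value is *admissible* if it is chosen, possibly by looking at $y$, from a fixed countable family of maps $y\mapsto\beta^{(0)}(y)$, each component of which is a nonzero constant or a nonzero linear form in $y$. The following are admissible:

- a fixed vector without zeros;
- a ridge estimate with a fixed positive ridge parameter;
- the least squares estimate, when $X$ has full column rank;
- the least squares fit of a model chosen by stepwise regression, with the omitted coefficients set to a small rational $\delta\ne0$.

**Theorem 2.** *Fix $X$, a penalty satisfying* (P), *and an admissible initial value. For Lebesgue-almost every $y$, the following statements hold whenever the iteration is regular.*

(a) (Stationarity). *No iterate has a zero component, and $\hat\beta$ is stationary.*

(b) (Geometric rate). *If the support $A$ of $\hat\beta$ is unaliased, then $\|\beta^{(k)}-\hat\beta\|=O(r^k)$ for some $r=r(y)<1$. In this case $\hat\beta$ is a strict local minimizer if and only if $G_{AA}+\operatorname{diag}\{p''(|\hat\beta_j|)\}_{j\in A}$ is positive definite.*

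For the $L_1$ penalty every $U_k$ is empty, and for a design of full column rank every set is unaliased. This gives the following corollary.

**Corollary 1.** *Suppose that $y$ has a density and that the initial value is admissible. With the $L_1$ penalty and any design, the iterates converge almost surely to a global minimizer. With any penalty satisfying* (P) *and a design of full column rank, they converge almost surely, at a geometric rate, to a stationary point.*

A countable union of null sets is null, so these conclusions persist if $\lambda$ is selected from a grid by generalized cross-validation.

### 2.3. Oracle property and initial value

Now let $y=X\beta_0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$, and let $\|x_j\|^2=n$ for all $j$. Let $S$ be the support of $\beta_0$, and let $s=|S|\ge1$. Write $\mathrm{RSS}(M)$ for the residual sum of squares of the model $M$. The oracle estimator $\beta^o$ is the least squares fit of the model $S$. We use the SCAD penalty, put $\omega=1/(a-1)$, and impose two conditions.

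**(C1)** For some $m$ with $s<m\le d$, every $m\times m$ principal submatrix of $G$ has smallest eigenvalue at least $\kappa$, where $\kappa>\omega$.

**(C2)** $\lambda\ge5\sigma\sqrt{(\log d)/n}$ and $\min_{j\in S}|\beta_{j0}|\ge(a+\kappa^{-1/2})\lambda$.

For the usual choice $a=3.7$, a random two-level SSD satisfies the eigenvalue bound with high probability, with $\kappa=1/2$ and $m$ of order $n/\log(ed/n)$ (Baraniuk et al., 2008). We measure the quality of the initial value by
$$q=\frac4{\lambda^2}\left\{Q(\beta^{(0)})-\frac{\mathrm{RSS}(S)}{2n}\right\}.$$

**Theorem 3.** *Suppose that* (C1) *and* (C2) *hold and that the initial value is admissible. Outside an event of probability at most $3/d^2$, the inequality*
$$s+q\le(\kappa-\omega)(m-1)/8 \tag{2.5}$$
*implies that the SCAD iterates converge geometrically to $\beta^o$, and that $\beta^o$ is the unique global minimizer of $Q$.*

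To interpret (2.5), start from the least squares fit of a preliminary model $M$. Choose $\delta$ so small that filling in the omitted coefficients raises $Q$ by at most $\lambda^2/4$. Since $p\le(a+1)\lambda^2/2$,
$$q\le\frac{2\{\mathrm{RSS}(M)-\mathrm{RSS}(S)\}}{n\lambda^2}+2(a+1)|M|+1 .$$
Li and Lin (2002) rely on the stepwise stage to retain all active factors. Here $M$ may omit active factors, and the iteration recovers them.

Forward selection supplies a suitable $M$ by a standard argument (see Das and Kempe, 2011). Suppose that $|M|+s\le m$, and evaluate $c$ at the fit of $M$. Adding all of $S$ reduces $\mathrm{RSS}/n$ by at most $s\|c\|_\infty^2/\kappa$, while the best single column reduces it by at least $\|c\|_\infty^2$. Each step therefore multiplies $\{\mathrm{RSS}(M)-\mathrm{RSS}(S)\}_+$ by at most $1-\kappa/s$. After
$$K=\big\lceil(s/\kappa)\log\{1+\|y\|^2/(n\lambda^2)\}\big\rceil$$
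steps we have $q\le2(a+1)K+3$, provided that $K+s\le m$.

### 2.4. Number of iterations

The rates in Theorems 1 and 2 are asymptotic. The next theorem shows how late they can take effect.

**Theorem 4.** *Let $p$ be the $L_1$ penalty, or SCAD with $a$ fixed. There is a constant $c_0>0$ such that, for all sufficiently large $d$, some two-level design of full column rank with $d$ factors and $n\le2d+2$ runs has the following properties. Let $y=X\beta_0+\varepsilon$, and suppose that*
$$\beta_{j0}=\lambda(d+1)^2(d+1-j),\qquad \|X^{\mathrm T}\varepsilon/n\|_\infty\le\lambda/4,\qquad \|\beta^{(0)}\|_\infty\le\lambda .$$

(a) (Stationary points). *All components of every stationary point are at least $\lambda(d+1)^2/2$. For SCAD, the only stationary point is the least squares estimate.*

(b) (Noisy data). *For all $k\le\exp(c_0d/\log d)$,*
$$\max_{j\ge d/2}|\beta_j^{(k)}|\le\lambda\qquad\text{and}\qquad|\beta_d^{(k)}|\le(3/4)^k\lambda. \tag{2.6}$$

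(c) (Noiseless data). *Let $\varepsilon=0$. For all $k\le2^{2^{d/5}}$, the bounds* (2.6) *hold and $Q(\beta^{(k)})\ge(d/3)\min Q$. Nevertheless, if $\beta^{(0)}$ has no zero component, the iterates converge to the global minimizer.*

The choice $\beta^{(0)}=(\lambda,\dots,\lambda)^{\mathrm T}$ makes the first iterate the ordinary ridge estimate $(G+I)^{-1}z$. For normal errors and $\lambda\ge8\sigma\sqrt{(\log d)/n}$, the condition on $\varepsilon$ holds with probability at least $1-2/d$. By Corollary 1, the iteration then finds the right answer almost surely.

On the way, however, an active coefficient falls to $\lambda(3/4)^{\lfloor\exp(c_0d/\log d)\rfloor}$ or below. An implementation with any larger deletion threshold permanently discards an active factor.

## 3. Examples

In Examples 1–3 the penalty is SCAD with $a=3.7$.

**Example 1** (The rate in Theorem 1 is sharp). Let $d=1$, $G=1$ and $z=\beta^{(0)}=\lambda$. Then $\beta^{(k)}=\lambda/(k+1)$ and $Q(\beta^{(k)})-Q(0)=\lambda^2/\{2(k+1)^2\}$.

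**Example 2** (Regularity cannot be dropped). Consider the SSD
$$X=\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\end{pmatrix},\qquad\beta^{(0)}=(4\lambda,4\lambda,4\lambda,\lambda)^{\mathrm T}.$$
The first three columns are unpenalized and span $\mathbb R^3$. Hence $\beta_4^{(1)}=0$ for every $y$, and $\hat\beta_4=0$.

For $y$ in a neighborhood of $2\lambda x_4$, we have $|z_j|<\lambda$ for $j\le3$ and $z_4>\lambda$. The leading $3\times3$ block of $G$ has smallest eigenvalue $1/3$, and $t/3+p'(t)\ge\lambda$ for all $t\ge0$. Thus (2.1) gives
$$\hat\beta^{\mathrm T}z=\hat\beta^{\mathrm T}G\hat\beta+\sum_j|\hat\beta_j|\,p'(|\hat\beta_j|)\ge\lambda\|\hat\beta\|_1 .$$
This forces $\hat\beta=0$, which violates (2.2) for $j=4$. The limit is therefore spurious on an open set of responses.

**Example 3** (A stationary limit need not be a local minimizer). Let $d=2$, $x_1=x_2$, $\|x_1\|^2=n$, $\beta^{(0)}=(\lambda,\lambda)^{\mathrm T}$ and $3\lambda<z_1<2a\lambda$. The two components have a common value $b_k$, and
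$$b_{k+1}=z_1/\{2+w(b_k)\}\in(0,z_1/2].$$
The iteration is regular and has no zeros. Its limit $b$ satisfies $2b+p'(b)=z_1$, so $\lambda<b<a\lambda$. In the direction $(1,-1)$ the loss is constant and the penalty is strictly concave. Hence "stationary" cannot be replaced by "local minimizer" in Theorem 2(a).

**Example 4** (The design of Theorem 4). Let $N$ be the least power of two that exceeds $\lceil d/2\rceil$. Let $h_0,\dots,h_{N-1}$ be the columns of a Hadamard matrix of order $N$, and put
$$x_j=(-1)^j\begin{pmatrix}h_{\lfloor j/2\rfloor}\\h_{\lceil j/2\rceil}\end{pmatrix},\qquad j=1,\dots,d .$$
Then $n=2N\le2d+2$, and
$$G_{jj}=1,\qquad G_{j,j\pm1}=-\tfrac12,\qquad G_{ij}=0\ \text{ if }|i-j|\ge2. \tag{3.1}$$
The condition number of $G$ is only of order $d^2$.

The same behavior occurs in an SSD with sparse effects. Replicate each run an even number of times, and add inactive two-level factors whose columns sum to zero within each group of replicates. The matrix $G$ becomes block diagonal, so the first $d$ coefficients follow the same recursion and (2.6) remains valid for them.

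## 4. Proofs

Theorem 1 rests on two lemmas. The scheme of a descent estimate followed by a gradient inequality is classical (see Absil et al., 2005), and so is the use of polyhedral error bounds (Luo and Tseng, 1993). Here both estimates must allow weights that tend to zero or to infinity, and iterates that are not known to be bounded.

In Lemmas 1 and 2 and the proofs of Theorems 1 and 2, $C$ denotes a constant that may depend on $X,y,p,\beta^{(0)}$, but not on $k$. For $\beta_j\ne0$ let
$$g_j(\beta)=\partial Q(\beta)/\partial\beta_j=w(\beta_j)\beta_j-c_j(\beta),$$
and define
$$\rho(\beta)^2=\sum_{j:\,\beta_j\ne0}\min(|\beta_j|,1)\,g_j(\beta)^2 .$$

**Lemma 1.** *For all $k$,*
$$\rho(\beta^{(k)})^2+\|\beta^{(k+1)}-\beta^{(k)}\|^2\le C\{Q(\beta^{(k)})-Q(\beta^{(k+1)})\}.$$

**Proof.** Write $\beta=\beta^{(k)}$, $\beta^+=\beta^{(k+1)}$, $\Delta=\beta^+-\beta$, $w_j=w(\beta_j)$ and $\gamma=Q(\beta)-Q(\beta^+)$. For $u>0$ and $v\ge0$, let
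$$D(u,v)=p(u)-p(v)+\tfrac12w(u)(v^2-u^2)=\int_u^v\{w(u)-w(t)\}\,t\,dt .$$
This is nonnegative because $w$ is nonincreasing on $(0,\infty)$. Expanding (2.3) about its minimizer gives
$$\gamma=\tfrac12\Delta^{\mathrm T}G\Delta+\sum_{j:\,\beta_j\ne0}\big\{\tfrac12w_j\Delta_j^2+D(|\beta_j|,|\beta_j^+|)\big\}. \tag{4.1}$$
By (2.4), $g_j(\beta)=-(G\Delta)_j-w_j\Delta_j$. Since $|\beta_j|w_j\le\lambda$,
$$\rho(\beta)^2\le2\|G\|\,\Delta^{\mathrm T}G\Delta+2\lambda\sum_{j:\,\beta_j\neq0}w_j\Delta_j^2\le C\gamma .$$

To bound $\Delta$, first consider the penalized coefficients that move toward zero without crossing it:
$$J=\{j:\beta_j\ne0,\ w_j>0,\ \beta_j^+\Delta_j\le0\}.$$
We claim that $\Delta_j^2\le C\gamma$ for $j\in J$.

If $p'$ never vanishes, it is bounded away from zero. Then $Q$ has bounded level sets, so the iterates are bounded and the $w_j$ are bounded away from zero. The claim follows from (4.1).

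Otherwise let $\theta$ be the first zero of $p'$, so that $p'(t)=\mu_0(\theta-t)$ on some interval $[\theta',\theta]$, with $\mu_0>0$. Put $u=|\beta_j|<\theta$ and $v=|\beta_j^+|\le u$. If $u\le(\theta+\theta')/2$, then $w_j$ is again bounded away from zero. If $u>(\theta+\theta')/2$, then $p'(t)-p'(u)\ge(u-t)/C$ for $0\le t\le u$. The $j$th summand in (4.1) is then
$$\int_v^u\Big\{p'(t)-\frac vu\,p'(u)\Big\}dt\ge\int_v^u\{p'(t)-p'(u)\}\,dt\ge\frac{\Delta_j^2}{2C}.$$
This proves the claim.

Now let $\mathcal K$ be the closed cone of vectors $h$ such that each $h_j$ is zero or has the sign of $\Delta_j$. In particular, $h_j=0$ if $\Delta_j=0$. Suppose that $h\in\mathcal K$, $Xh=0$ and $h_J=0$. By (2.4),
$$0=h^{\mathrm T}c(\beta^+)=\sum_{j:\,h_j\ne0}w_j\beta_j^+h_j .$$
Every term with $w_j>0$ is strictly positive, because $j\notin J$. Hence $h$ is supported on the indices with $w_j=0$, and $\beta^+-th$ also minimizes (2.3). If $h\ne0$, this point is nearer to $\beta$ for small $t>0$, contrary to the choice of $\beta^+$. Thus $h=0$.

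By compactness, $\|h\|\le C(\|Xh\|+\|h_J\|)$ on $\mathcal K$. There are finitely many pairs $(\mathcal K,J)$, so one constant serves for all $k$. Taking $h=\Delta$ and using (4.1) completes the proof. □

**Lemma 2.** *There are a finite set $V\subset\mathbb R$ and a number $\rho_0>0$ such that, for every $\beta\in\mathbb R^d$ with $\rho(\beta)\le\rho_0$,*
$$\operatorname{dist}(Q(\beta),V)\le C\rho(\beta)^{4/3}.$$

**Proof.** Cut each coordinate axis at zero and at plus and minus the knots of $p'$. This divides $\mathbb R^d$ into finitely many closed cells. On a cell $\mathcal C$, the function $Q$ agrees with a quadratic polynomial. Its gradient $g^{\mathcal C}$ is affine, and $g_j^{\mathcal C}(\beta)=g_j(\beta)$ if $\beta\in\mathcal C$ and $\beta_j\ne0$. For $Z\subset\{1,\dots,d\}$, let
$$\mathcal P(\mathcal C,Z)=\{b\in\mathcal C:\ b_j=0\text{ for }j\in Z,\ \ g_j^{\mathcal C}(b)=0\text{ for }j\notin Z\}.$$
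The derivative of $Q$ vanishes along every segment in this polyhedron, so $Q$ is constant on it. Let $V$ be the set of these constants.

Take $\beta\in\mathcal C$ with $\rho=\rho(\beta)\le1$. Put $\eta=\rho^{2/3}$ and $Z=\{j:|\beta_j|\le\eta\}$. The definition of $\rho$ gives
$$|g_j^{\mathcal C}(\beta)|\le\eta\quad(j\notin Z),\qquad|\beta_j\,g_j^{\mathcal C}(\beta)|\le\eta^{1/2}\rho=\eta^2\quad(j\in Z). \tag{4.2}$$
The image of $\mathcal C$ under $b\mapsto(b_Z,g^{\mathcal C}_{Z^c}(b))$ is a polyhedron and hence is closed. It either contains the origin or lies at a positive distance from it. As there are finitely many pairs $(\mathcal C,Z)$, the set $\mathcal P(\mathcal C,Z)$ is nonempty once $\rho$ is small enough.

Hoffman's (1952) theorem bounds the distance to the solution set of a fixed consistent system of linear inequalities by a constant times the largest violation. It provides $\bar\beta\in\mathcal P(\mathcal C,Z)$ with $\|\beta-\bar\beta\|\le C\eta$. By (4.2) and $\bar\beta_Z=0$,
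$$|Q(\beta)-Q(\bar\beta)|\le|g^{\mathcal C}(\beta)^{\mathrm T}(\beta-\bar\beta)|+C\eta^2\le C\eta^2. \qquad\square$$

**Proof of Theorem 1.** By Lemma 1, $Q(\beta^{(k)})$ decreases to a limit $Q_\infty$, and $\rho(\beta^{(k)})\to0$. Lemma 2 shows that $Q_\infty\in V$. Put $e_k=Q(\beta^{(k)})-Q_\infty$. For large $k$, the two lemmas give
$$e_k^{3/2}\le C\rho(\beta^{(k)})^2\le C(e_k-e_{k+1}).$$
If some $e_k$ is zero, the sequence is eventually constant. Otherwise, for large $k$,
$$e_{k+1}^{-1/2}-e_k^{-1/2}\ge\tfrac12e_k^{-3/2}(e_k-e_{k+1})\ge1/(2C),$$
and hence $e_k=O(k^{-2})$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\sum_{k=K}^{2K-1}\|\beta^{(k+1)}-\beta^{(k)}\|\le(CKe_K)^{1/2}=O(K^{-1/2}).$$
Summing over $K=1,2,4,\dots$ shows that the path has finite length, so it has a limit $\hat\beta$. Since $\rho(\beta^{(k)})\to0$, the limit satisfies (2.1).

Finally, suppose that $\hat\beta_j=0$ and that $\beta_j^{(k)}\ne0$ for all $k$. By (2.4),
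$$\frac{|\beta_j^{(k+1)}|}{|\beta_j^{(k)}|}=\frac{|c_j(\beta^{(k+1)})|}{p'(|\beta_j^{(k)}|)}\longrightarrow\frac{|c_j(\hat\beta)|}{\lambda}.$$
This limit cannot exceed one, which is (2.2). □

The last step parallels Kuhn's (1973) argument for Weiszfeld's algorithm. To prove Theorem 2 we must exclude exact zeros. The iterates are piecewise rational in $y$, and the difficulty is that a component might vanish identically on one piece. We continue each rational formula outside its piece, toward $y=0$, where its leading term can be computed.

**Lemma 3.** *Fix an admissible initial value. For almost every $y$, a regular iteration has no zero component.*

**Proof.** It suffices to treat one map $\beta^{(0)}(y)$. Divide $[0,\infty)$ into intervals, closed on the left, on which $p'(t)=\alpha-\mu t$. On each interval, either $\alpha=\mu=0$, or both $\alpha$ and $p'$ are positive.

The *pattern* of a vector without zeros records the sign $\epsilon_j$ of each component and the interval that contains its modulus. Given the pattern,
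$$w(\beta_j)=\epsilon_j\alpha_j/\beta_j-\mu_j . \tag{4.3}$$
Fix a finite sequence of patterns that occurs at the beginning of some regular iteration. Starting from $b^{(0)}=\beta^{(0)}(y)$, define
$$b^{(k+1)}(y)=\{G+W_k(y)\}^{-1}X^{\mathrm T}y/n .$$
Here $W_k$ is the diagonal matrix obtained by substituting $b^{(k)}(y)$ into (4.3) with the $k$th fixed pattern, whether or not $b^{(k)}(y)$ has that pattern.

We prove the following by induction on $k$. The determinant of $G+W_k$ and all components of $b^{(k+1)}$ are nonzero rational functions of $y$, and $b^{(k+1)}(tv)\to0$ as $t\to0$ for almost every $v$. Note that a nonzero rational function restricts to a nonzero rational function on almost every line through the origin.

Let $U$ be the unpenalized set of the $k$th pattern. Let $F$ consist of $U$ and the indices for which $b_j^{(k)}$ is constant; the latter occur only for $k=0$. Let $E=F^c$. On $F$ the weights form a constant diagonal matrix $W_F$, whose entries are zero on $U$ and positive on $F\setminus U$. The columns in $U$ are independent, so $G_{FF}+W_F$ is positive definite. For $j\in E$ we have $\alpha_j>0$ and $b_j^{(k)}(tv)\to0$, so $|w_j(tv)|\to\infty$.

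Divide the $j$th ridge equation by $w_j(tv)$ for each $j\in E$. As $t\to0$, the coefficient matrix tends to the invertible matrix
$$\begin{pmatrix}G_{FF}+W_F&G_{FE}\\0&I\end{pmatrix}.$$
Hence the determinant is not identically zero, and $b^{(k+1)}(tv)/t\to\bar b(v)$, where
$$\bar b_F(v)=(G_{FF}+W_F)^{-1}X_F^{\mathrm T}v/n,\qquad\bar b_E(v)=0 .$$

If $j\in U$, then $\bar b_j(x_j)=1$. So $\bar b_j$ is a nonzero linear form, and $b_j^{(k+1)}\not\equiv0$.

If $j\notin U$, the $j$th ridge equation gives
$$w_j(tv)\,b_j^{(k+1)}(tv)/t\longrightarrow x_j^{\mathrm T}Rv/n,\qquad\text{where }Rv=v-X_F\bar b_F(v).$$
The matrix $R$ is symmetric, so it is enough to show that $Rx_j\ne0$. Suppose that $Rx_j=0$. Then $x_j=X_F\bar b_F(x_j)$ and
$$W_F\bar b_F(x_j)=X_F^{\mathrm T}Rx_j/n=0 .$$
Thus $\bar b_F(x_j)$ is supported on $U$, and $x_j$ lies in the span of the columns in $U$. This contradicts regularity and completes the induction.

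There are countably many finite sequences of patterns. The zeros of the numerators and denominators of all the associated rational functions therefore form a null set. Take $y$ outside this set, and suppose that the iteration is regular. If the iterates up to step $k$ have no zeros, they determine a sequence of patterns. The next iterate equals the corresponding $b^{(k+1)}(y)$, so it has no zeros either. □

**Proof of Theorem 2.** Part (a) follows from Lemma 3 and Theorem 1.

For Part (b), use the pattern of $\hat\beta_A$ to write (2.1) as
$$H\hat\beta_A=z_A-(\epsilon_j\alpha_j)_{j\in A},\qquad H=G_{AA}-\operatorname{diag}(\mu_j)_{j\in A}.$$
There are finitely many supports and patterns. If $Hh=0$ for some $h\ne0$, then $X_Ah\ne0$, and the equation confines $y$ to a hyperplane. We may therefore assume that $H$ is invertible.

Each $\hat\beta_j$ with $j\in A$ is then given by a nonconstant affine function of $y$. So is each $c_j(\hat\beta)$ with $j\notin A$, because $x_j$ is outside the span of $X_A$. After removing finitely many more hyperplanes, no $|\hat\beta_j|$ with $j\in A$ is a knot, and by Part (a), $|c_j(\hat\beta)|<\lambda$ for $j\notin A$.

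For small $h$,
$$Q(\hat\beta+h)-Q(\hat\beta)=\tfrac12h_A^{\mathrm T}Hh_A+\sum_{j\notin A}\{\lambda|h_j|-c_j(\hat\beta)h_j\}+O(\|h\|\,\|h_{A^c}\|_1). \tag{4.4}$$
This gives the criterion for a strict local minimum.

At $\hat\beta+h$ we have $g_A=Hh_A+G_{AA^c}h_{A^c}$. Also $|g_j|$ is bounded away from zero for those $j\notin A$ with $h_j\ne0$. Consequently
$$\|h_A\|^2+\|h_{A^c}\|_1\le C\rho(\hat\beta+h)^2 .$$
Together with (4.4) and Lemma 1, this gives $e_k\le C(e_k-e_{k+1})$ for large $k$. Thus $e_k$ decays geometrically, and by Lemma 1 so do the step lengths. □

The next lemma is a uniqueness result of the type established by Zhang and Zhang (2012) and Loh and Wainwright (2017). We need it on a whole level set of $Q$.

**Lemma 4.** *In the setting of Section* 2.3, *suppose that* (C1) *and* (2.5) *hold, that $\min_{j\in S}|\beta_j^o|\ge a\lambda$, and that*
$$\mathrm{RSS}(S)-\mathrm{RSS}(S\cup M)\le n\lambda^2|M|/2\quad\text{for every }M. \tag{4.5}$$
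*If $Q(\beta)\le Q(\beta^{(0)})$, then $\nu(\beta):=\sum_j\min(|\beta_j|/\lambda,1)\le q$. If $\beta$ is also stationary, then $\beta=\beta^o$.*

**Proof.** Round each component with $|\beta_j|\le\lambda$ independently: replace it by $\lambda\operatorname{sgn}(\beta_j)$ with probability $|\beta_j|/\lambda$, and by zero otherwise. The resulting vector $\tilde\beta$ has mean $\beta$ and expected support size $\nu(\beta)$. The variances of its components sum to at most $\lambda^2\nu(\beta)$. By (4.5),
$$L(\beta)+\frac{\lambda^2\nu(\beta)}2\ \ge\ \mathrm E\,L(\tilde\beta)\ \ge\ \frac{\mathrm{RSS}(S)}{2n}-\frac{\lambda^2\nu(\beta)}4 .$$
The total SCAD penalty is at least $\lambda^2\nu(\beta)$. Hence $Q(\beta)-\mathrm{RSS}(S)/(2n)\ge\lambda^2\nu(\beta)/4$, which proves the first assertion.

Now let $\beta$ be stationary, and put $h=\beta-\beta^o$ and $c^o=c(\beta^o)$. We have $c_S^o=0$. Applying (4.5) with $|M|=1$ gives $\|c^o\|_\infty\le\lambda/\sqrt2<3\lambda/4$. Moreover,
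$$h^{\mathrm T}Gh=\sum_jh_j\{c_j^o-c_j(\beta)\}.$$
A term with $j\in S$ is at most $\omega h_j^2$, because $p(|t|)+\omega t^2/2$ is convex and $p'(|\beta_j^o|)=0$. A term with $j\notin S$ is at most $\omega h_j^2-\lambda|h_j|/4$, because $p'(t)\ge\lambda-\omega t$. Therefore
$$h^{\mathrm T}Gh\le\omega\|h\|^2-\lambda\|h_{S^c}\|_1/4. \tag{4.6}$$

For a lower bound we use the sampling argument behind the transfer principle of Oliveira (2016). Suppose that $h\ne0$. Let $\xi$ be the average of $m$ independent vectors, each equal to $\|h\|_1\operatorname{sgn}(h_j)$ times the $j$th unit vector with probability $|h_j|/\|h\|_1$. Then $\xi$ has at most $m$ nonzero components, and (C1) gives
$$0\le\mathrm E\,\xi^{\mathrm T}(G-\kappa I)\xi\le\Big(1-\frac1m\Big)h^{\mathrm T}(G-\kappa I)h+\frac{\|h\|_1^2}m. \tag{4.7}$$

Let $T=\{j\notin S:|\beta_j|\le\lambda\}$. By the first assertion, $|T^c|\le s+q$ and $\|h_T\|_1\le q\lambda$. Hence
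$$\|h\|_1^2\le2(s+q)\|h\|^2+2q\lambda\|h_T\|_1 .$$
Combining this with (4.6), (4.7), (2.5) and $\kappa-\omega\le1$, we obtain
$$(\kappa-\omega)\|h\|^2+\frac\lambda4\|h_T\|_1\le\frac{\|h\|_1^2}{m-1}\le\frac{\kappa-\omega}4\|h\|^2+\frac\lambda4\|h_T\|_1 .$$
This contradicts $h\ne0$. □

**Proof of Theorem 3.** For $|M|=i$, the left side of (4.5) is $\sigma^2$ times a chi-squared variable with at most $i$ degrees of freedom. Since $\mathrm E\exp(\chi_i^2/4)=2^{i/2}$, condition (C2) shows that (4.5) fails with probability at most
$$\sum_{i\ge1}d^i\,2^{i/2}d^{-3i}\le2.2/d^2 .$$
For $j\in S$, the variable $\beta_j^o-\beta_{j0}$ is normal with mean zero and variance at most $\sigma^2/(n\kappa)$. Hence $\min_{j\in S}|\beta_j^o|\ge a\lambda$ fails with probability at most $2sd^{-12}$. The two probabilities add up to at most $3/d^2$.

Exclude these events and the null set of Theorem 2, and assume (2.5). The objective does not increase, so Lemma 4 gives $|U_k|\le\nu(\beta^{(k)})\le q\le m-1$ for all $k$. Any $m$ columns are independent, so the iteration is regular.

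By Theorem 2(a) the limit is stationary, and by Lemma 4 it equals $\beta^o$. Its support is unaliased because $s<m$, so the convergence is geometric.

Finally, a quadratic function that is bounded below on a polyhedron attains its minimum there (Frank and Wolfe, 1956). Applying this to each cell shows that $Q$ has a global minimizer. Every global minimizer is stationary and has objective value at most $Q(\beta^{(0)})$, so it equals $\beta^o$. □

**Proof of Theorem 4.** By scaling we may take $\lambda=1$. Use the design of Example 4, and put $\zeta=X^{\mathrm T}\varepsilon/n$ and $\eta=\|\zeta\|_\infty\le1/4$.

By (3.1), $G=I-B$, where $B$ has nonnegative entries and spectral radius less than one. Hence $G^{-1}$ has nonnegative entries. Direct substitution gives
$$G\beta_0=\big(\tfrac12(d+1)^3,0,\dots,0\big)^{\mathrm T},\qquad(G^{-1}\mathbf 1)_j=j(d+1-j)\le(d+1)^2/4 .$$

*Part (a).* A stationary point satisfies $G(\beta-\beta_0)=\zeta-c(\beta)$ with $\|c(\beta)\|_\infty\le1$. Thus $\|\beta-\beta_0\|_\infty\le5(d+1)^2/16$, which gives the lower bound. For SCAD and large $d$, all components exceed $a$, so $c(\beta)=0$.

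*Part (b).* By (2.4), $|\beta^{(k+1)}|\le|z|+B|\beta^{(k+1)}|$ componentwise. Hence $|\beta^{(k+1)}|\le G^{-1}|z|$, and all iterates satisfy
$$\|\beta^{(k)}\|_\infty\le(d+1)^3\le2^\ell,\qquad\ell=\lceil3\log_2(d+1)\rceil .$$
Define
$$M_j(k)=\max_{i\ge j}|\beta_i^{(k)}|,\qquad T_j=\inf\{k:M_j(k)>1\}.$$
Then $1\le T_1\le T_2\le\cdots$. Put $j^*=\lceil d/2\rceil$. We shall bound $T_{j^*}$ from below, and may assume that it is finite.

Let $j\ge2$, and suppose that $M_j(k)\le1$. We claim that
$$M_j(k+1)\le M_j(k)\big\{\eta+\tfrac12M_{j-1}(k+1)\big\}. \tag{4.8}$$
Suppose that the left side is positive, and let $i\ge j$ attain it. Then $\beta_i^{(k)}\ne0$ and $w(\beta_i^{(k)})\ge1/M_j(k)$. Since $z_i=\zeta_i$, the $i$th equation in (2.4) gives
$$\{1+1/M_j(k)\}\,M_j(k+1)\le\eta+\tfrac12M_{j-1}(k+1)+\tfrac12M_j(k+1).$$
This implies (4.8). We use (4.8) in two ways.

First, take $2\le j\le j^*-\ell$ and $k=T_j$. For each $i\ge j$ we have $M_i(k)\le1/4+M_{i-1}(k)/2$. Applying this $\ell+1$ times gives $M_{j+\ell}(k)\le1$, so $T_{j+\ell}\ge T_j+1$. Therefore
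$$T_{j_0}\ge10\ell,\qquad\text{where }j_0=2+10\ell^2 ,$$
and $j_0<j^*$ for large $d$.

Second, the factor in braces in (4.8) is at most $3/4$ while $k+1<T_{j-1}$, and it never exceeds $2^\ell$. Hence, for $j_0<j\le j^*$,
$$1<M_j(T_j)\le(3/4)^{T_{j-1}-1}\,2^{\ell(T_j-T_{j-1}+1)} .$$
Since $\log_2(4/3)>0.4$ and $T_{j-1}\ge10\ell$,
$$T_j-T_{j-1}\ge\frac{0.4(T_{j-1}-1)}\ell-1\ge\frac{T_{j-1}}{5\ell}.$$
It follows that, for large $d$,
$$T_{j^*}\ge\{1+1/(5\ell)\}^{j^*-j_0}>\exp(c_0d/\log d).$$
The first bound in (2.6) holds for all $k<T_{j^*}$ by definition. For the same $k$, the second follows from (4.8) with $j=d$, because $T_{d-1}\ge T_{j^*}$.

*Part (c).* Now $\eta=0$. Let $j_0+2\le j\le j^*$. For $k<T_{j-2}$, applying (4.8) first to $j-1$ and then to $j$ gives
$$M_{j-1}(k)\le2^{-k},\qquad M_j(k)\le2^{-k(k+1)/2}.$$
In particular $M_j(T_{j-2}-1)\le2^{-T_{j-2}^2/4}$. Each later step up to time $T_j$ multiplies $M_j$ by at most $2^\ell$. Hence $\ell T_j\ge T_{j-2}^2/4$, that is,
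$$\frac{T_j}{4\ell}\ge\Big(\frac{T_{j-2}}{4\ell}\Big)^2 .$$
As $T_{j_0}/(4\ell)>2$, we conclude that for large $d$
$$T_{j^*}>2^{2^{\lfloor(j^*-j_0)/2\rfloor}}\ge2^{2^{d/5}} .$$

For $k<T_{j^*}$, let $h=\beta^{(k)}-\beta_0$ and $h_0=h_{d+1}=0$. Then $|h_{j^*}|\ge(d+1)^3/2-1$. By the Cauchy–Schwarz inequality,
$$Q(\beta^{(k)})\ge\tfrac12h^{\mathrm T}Gh=\tfrac14\sum_{i=0}^d(h_{i+1}-h_i)^2\ge\frac{h_{j^*}^2}{d+1}\ge\frac{(d+1)^5}5 .$$
On the other hand, $\min Q\le\|\beta_0\|_1\le(d+1)^4/2$. The ratio is at least $d/3$.

Finally, for every nonnegative diagonal matrix $W$, the Neumann series shows that $(I+W-B)^{-1}$ has strictly positive entries. Here $z$ is a positive multiple of the first unit vector. So if $\beta^{(0)}$ has no zeros, all later iterates are strictly positive, and by Theorem 1 their limit is stationary. It is the global minimizer, by convexity for the $L_1$ penalty and by Part (a) for SCAD. □

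## 5. Conclusion

For penalties satisfying (P), iterative ridge regression converges without perturbation, even in a supersaturated design. From an admissible initial value, and for almost every response, a spurious limit can only arise through aliasing with the unpenalized columns. Under the conditions of Theorem 3, the algorithm converges to the oracle estimator itself.

These guarantees depend on keeping very small coefficients, and Theorem 4 shows that the wait for them to recover can be prohibitive. This gives a quantitative reason to use safeguards such as the perturbation of Hunter and Li (2005).

Two questions are left open. We have not determined whether the SCAD limit is almost surely a local minimizer for every design of full column rank. We also have no explicit bound on the number of iterations under (C1), a condition that the design of Theorem 4 does not satisfy.
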